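\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{Large oscillations and the exponent in the Modified Log-Sobolev inequality.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all the values that the critical exponent of the Modified Log-Sobolev inequality can take for the potentials $|x|^p+k|x|^{p-1}\phi(x)$ on $\R^n$, where $1<p\le2$, $\phi$ is smooth and periodic, and $k>0$ is arbitrary. For $n\ge2$ the finite values are $p'$, $2p'$ and every real number from $3p'$ on, where $p'=p/(p-1)$. The two gaps come from a pointwise necessary and sufficient criterion for the inequality with exponent $q$, valid for confining potentials $V$ with $\|D^3V\|=o(V^{3/q})$.
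\end{abstract}

\section{Introduction.}

The Modified Log-Sobolev inequalities of Gentil, Guillin and Miclo \cite{G-G-M} form a scale which begins at the Log-Sobolev inequality and weakens towards the Spectral Gap inequality. For $q\ge2$ let $H_q(s)=\max(s^2,|s|^q)$. A probability measure $d\mu=Z^{-1}e^{-V}dx$ on $\R^n$ satisfies MLS($H_q$) if there is a constant $C$ such that
$$\Ent_\mu(f^2):=\mu\left(f^2\log\frac{f^2}{\mu f^2}\right)\le C\int H_q\left(\frac{|\nabla f|}{f}\right)f^2d\mu$$
for all positive locally Lipschitz $f\in L^2(\mu)$. The case $q=2$ is the Log-Sobolev inequality. The property is stable under bounded perturbations of $V$. Since $H_q$ increases with $q$, the admissible exponents form a possibly empty half-line, whose endpoint we call the \textit{critical exponent}.

Let $1<p\le2$ and $p'=\frac p{p-1}$. The critical exponent of $V=|x|^p$ is $p'$ (see \cite{G-G-M}, \cite{B-R}). On the line, under the conditions $\liminf \mathrm{sign}(x)V'(x)>0$ and $V''/(V')^2\to0$ at infinity, Barthe and Roberto \cite{B-R} proved that MLS($H_q$) is equivalent to
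\begin{equation}\label{BR}
\liminf_{|x|\to\infty}\frac{|V'(x)|}{V(x)^{1/q}}>0 .
\end{equation}
Several sufficient conditions in higher dimension are given in \cite{B-K}. Using the U-bounds of Hebisch and Zegarlinski \cite{H-Z}, Papageorgiou \cite{P} showed that the exponent $p'$ survives the perturbation $k|x|^{p-1}\cos x$ when $k$ is small, although this perturbation is as steep as $|x|^p$ itself. Some restriction on $k$ is needed. Barthe and Strzelecki \cite{B-S} studied the related potential $|x+\sin x|^p$ on the line, whose derivative vanishes periodically, and their threshold corresponds to $q=3p'$.

We ask which exponents can appear in the example of \cite{P} when $k$ is no longer small. That is, we consider
\begin{equation}\label{model}
V(x)=|x|^p+k|x|^{p-1}\phi(x),\qquad x\in\R^n,
\end{equation}
with $k>0$ arbitrary and $\phi$ smooth and $2\pi\Z^n$-periodic. All these potentials are equivalent to $|x|^p$ at infinity. We show in Theorems \ref{gaps} and \ref{spectrum} that the ratio of the critical exponent to $p'$ ranges exactly over
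$$\{1,3,5,\dots\}\cup\{\infty\}\quad\text{if }n=1,\qquad\qquad \{1,2\}\cup[3,\infty]\quad\text{if }n\ge2,$$
where $\infty$ means that no exponent is admissible. The one dimensional list is a direct extension of the example of \cite{B-S}. The main point is the case $n\ge2$, where two isolated values are followed by a continuum. In these dimensions there are also nonconstant $\phi$ for which MLS($H_{2p'}$) holds for every $k$. Moreover, the set of $k$ for which all the inequalities fail can be any compact subset of $(0,\infty)$ (Theorem \ref{amplitudes}).

The gaps follow from an $n$-dimensional counterpart of (\ref{BR}), which does not involve periodicity. Let $\nu_V(x)=\max\{0,-\lambda_{\min}(D^2V(x))\}$. Theorem \ref{criterion} states that if $V\to\infty$ and $\|D^3V\|=o(V^{3/q})$, then MLS($H_q$) holds if and only if
\begin{equation}\label{crit}
\liminf_{|x|\to\infty}\frac{|\nabla V(x)|+\sqrt{\nu_V(x)}}{V(x)^{1/q}}>0 .
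\end{equation}

Several ideas below are borrowed. The passage from a U-bound to the entropy is adapted from \cite{H-Z} and \cite{P}. The comparison of $V$ with its rescaled Taylor polynomials comes from the study of Witten Laplacians by Helffer and Nier \cite{H-N}. In that setting Li \cite{Li} used the negative eigenvalues of the Hessian in a sufficient condition for compact resolvent. His condition also requires a control of the positive eigenvalues, which is absent from (\ref{crit}). The alternative between a large gradient and a negative eigenvalue is known in optimization as the strict saddle property \cite{G-H-J-Y}. Finally, the low temperature bounds of Section 3 are $L^1$ and $L^q$ relatives of subelliptic estimates for systems of complex vector fields. There too, several variables are known to behave differently from one (see \cite{J-T}, \cite{D-H}).

\section{A necessary and sufficient criterion for MLS$(H_q)$.}

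Positive constants $c,C$ may change from line to line. A \textit{test function} is a nonzero Lipschitz function with compact support. We denote by $\chi$ the even function which equals $1$ on $[0,\frac12]$, vanishes on $[1,\infty)$ and is affine in between.

\begin{theorem}\label{criterion}
Let $q\ge2$ and let $d\mu=Z^{-1}e^{-V}dx$ be a probability measure on $\R^n$, with $V$ locally bounded and $C^3$ outside a compact set. Assume that
$$V(x)\to\infty\quad\text{and}\quad \|D^3V(x)\|=o\big(V(x)^{3/q}\big)\qquad\text{as }|x|\to\infty .$$
Then $\mu$ satisfies MLS($H_q$) if and only if (\ref{crit}) holds.
\end{theorem}

\begin{corollary}
If $V\in C^3(\R^n)$ tends to infinity and has bounded third derivatives, then the probability measure $\mu$ satisfies the Log-Sobolev inequality if and only if $|\nabla V|^2+\nu_V\ge cV$ outside a compact set, for some $c>0$.
\end{corollary}

After a bounded perturbation with compact support we may assume, for the rest of this section, that $V\in C^3(\R^n)$ and $V\ge1$. We begin with three one dimensional inequalities. By Fubini's theorem they can be used in $\R^n$ along the lines of any fixed direction.

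\begin{proposition}\label{hardy}
Let $U\in C^2(\R)$, $\omega>0$, and let $g$ be a test function. Assume that one of the following holds throughout the support of $g$:
\begin{enumerate}
\item[(a)] $U'\ge\omega$;
\item[(b)] $U''\le-\omega^2$;
\item[(c)] $U'(y)\ge\omega^l(y-y_0)^{l-1}-M\omega$, with $l\ge3$ odd, $M\ge0$ and $y_0\in\R$.
\end{enumerate}
Then $\omega\int|g|e^{-U}dy\le C\int|g'|e^{-U}dy$, where $C=1$ in cases (a), (b) and $C=C(l,M)$ in case (c).
\end{proposition}

\begin{proof}
For a bounded $C^1$ function $X$, integration by parts gives
$$\int|g|(XU'-X')e^{-U}dy\le\|X\|_\infty\int|g'|e^{-U}dy .$$
So we look for $X$ with $XU'-X'\ge\omega$ on the support of $g$. In case (a) take $X=1$. In case (b) take $X=\tanh u$ with $u=U'/\omega$. Then
$$XU'-X'\ge\omega(u\tanh u+1-\tanh^2u)\ge\omega .$$
In case (c) let $G(u)=u^l/l-Mu$ and $X_0(u)=\int_0^\infty e^{G(u)-G(u+v)}dv$. This positive function solves $X_0G'-X_0'=1$. It is bounded, because $G(u+v)-G(u)\ge\frac2l(v/2)^l-Mv$. We take $X(y)=X_0(\omega(y-y_0))$.
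\end{proof}

The next proposition turns local inequalities of this kind into U-bounds, and these into MLS($H_q$).

\begin{proposition}\label{local}
Assume that $V\to\infty$ and $|\nabla V|=o(V^{1+1/q})$, and put $\ell=V^{-1/q}$. Suppose there is $c_0>0$ with the following property. For every $L\ge1$, and for all $x$ outside a compact set depending on $L$,
\begin{equation}\label{loc}
c_0\,\mu|g|\le\ell(x)\,\mu|\nabla g|
\end{equation}
for all test functions $g$ supported in $B_x=\{y:|y-x|\le L\ell(x)\}$. Then $\mu$ satisfies MLS($H_q$).
\end{proposition}

\begin{proof}
Let $r\in\{2,q\}$. We first prove the U-bound
\begin{equation}\label{U}
\mu\big(|g|^rV^{r/q}\big)\le C\mu|\nabla g|^r+D\mu|g|^r .
\end{equation}
Applying (\ref{loc}) to $|g|^r$ and using H\"older's inequality, we get $\mu|g|^r\le C\ell(x)^r\mu|\nabla g|^r$ for $g$ supported in $B_x$. Now let $g$ be any test function which vanishes on a ball $\{|y|\le R\}$, with $R=R(L)$ large. Put $\chi_x(y)=\chi(|y-x|/(L\ell(x)))$. The last inequality for $\chi_xg$ gives, for every $x$,
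\begin{equation}\label{loc2}
\ell(x)^{-r}\int\chi_x^r|g|^rd\mu\le C\int_{B_x}\left(|\nabla g|^r+L^{-r}\ell(x)^{-r}|g|^r\right)d\mu .
\end{equation}
We have $\ell\le1$ and $|\nabla\ell|\to0$. Hence, for $R$ large and $|y|\ge R$, the relation $y\in B_x$ implies $\frac12\ell(y)\le\ell(x)\le2\ell(y)$, while $|x-y|\le L\ell(y)/4$ implies $\chi_x(y)=1$. Integrating (\ref{loc2}) against $(L\ell(x))^{-n}dx$, we therefore obtain
$$\mu(\ell^{-r}|g|^r)\le C\mu|\nabla g|^r+CL^{-r}\mu(\ell^{-r}|g|^r),$$
with $C$ independent of $L$. For $L$ large the last term is absorbed. A cutoff near the ball of radius $R$ now gives (\ref{U}) for all test functions. Truncation at infinity extends it to all locally Lipschitz functions.

By \cite[Theorem 3.1]{H-Z}, a bound $\mu(g^2\eta)\le C\mu|\nabla g|^2+D\mu g^2$ with $0\le\eta\to\infty$ implies the Spectral Gap inequality when $V$ is locally bounded. So (\ref{U}) with $r=2$ gives the Spectral Gap inequality for $\mu$.

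Next let $f>0$, $\mu f^2=1$ and $\mathcal E=\int H_q(|\nabla f|/f)f^2d\mu<\infty$. From (\ref{U}) with $r=q$ and $g=f^{2/q}$ we have $\mu(f^2V)\le C(1+\mathcal E)$. Put $u=fe^{-V}$. Since $|\nabla V|^2e^{-V}$ is bounded,
$$\int(u^2+|\nabla u|^2)dx\le C\mu(f^2+|\nabla f|^2)\le C(1+\mathcal E).$$
We apply Jensen's inequality for the measure $f^2d\mu$, and then the Sobolev embedding $H^1(\R^n)\subset L^{2+\epsilon}(\R^n)$ with $\epsilon>0$ small:
$$\frac\epsilon2\Ent_\mu(f^2)-(1+\epsilon)\mu(f^2V)\le\log\left(\frac1Z\int u^{2+\epsilon}dx\right)\le C(1+\mathcal E).$$
By homogeneity this is the defective inequality $\Ent_\mu(f^2)\le C\mathcal E+C\mu f^2$. According to \cite[Theorem 2.4]{B-K}, the defective inequality and the Spectral Gap inequality together imply MLS($H_q$).
\end{proof}

In the opposite direction we use the following standard observation.

\begin{proposition}\label{necessary}
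If $\mu$ satisfies MLS($H_q$), there is $C$ such that for every compact set $K$ and every test function $g\ge0$ supported in $K$,
$$\log\frac1{\mu(K)}\le C+C\,\frac{\mu|\nabla g|^q}{\mu g^q}.$$
\end{proposition}

\begin{proof}
Take $f=(g+\delta)^{q/2}$, use $H_q(s)\le1+|s|^q$ and let $\delta\to0$. This gives $\Ent_\mu(g^q)\le C\mu g^q+C\mu|\nabla g|^q$. By Jensen's inequality, $\Ent_\mu(g^q)\ge\mu(g^q)\log(1/\mu(K))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
\textit{Necessity.} Suppose that (\ref{crit}) fails. Let $x\to\infty$ along a sequence on which $|\nabla V(x)|=o(\omega)$ and $\nu_V(x)=o(\omega^2)$, where $\omega=V(x)^{1/q}$. Fix $L\ge1$. Choose orthonormal coordinates which diagonalize $D^2V(x)$, and let $\lambda_1\le\dots\le\lambda_n$ be the positive parts of its eigenvalues. Put
$$r_i=\min\big(L/\omega,\lambda_i^{-2/5}\big),\qquad K=\prod_i[-r_i,r_i],$$
$$E(h)=V(x+h)-V(x)-\frac12\sum_i\lambda_ih_i^2 .$$
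For large $x$ we have $1\ge r_1\ge\dots\ge r_n$ and $\lambda_ir_i^2\le r_i^{-1/2}$.

We claim that $|E|<1$ on $K$ for large $x$. Join $0$ to $h\in K$ by changing the coordinates one at a time, in increasing order of the index. Follow this path until $|E|$ first equals $1$, or to its end. On the $i$-th leg we have $V\le\omega^q+1+nr_i^{-1/2}$. Since $3/(2q)<1$, this gives
$$\|D^3E\|\le o(1)\,(\omega^3+r_i^{-1})$$
on that leg, whose length is at most $r_i$. As $\|D^2E(0)\|=o(\omega^2)$, we get $\|D^2E\|=o(\omega^2)$ along the path. The total length is at most $nL/\omega$. Two more integrations give $|\nabla E|=o(\omega)$ and $E=o(1)$, uniformly in $h$. So $|E|$ never reaches $1$, and the claim follows.

Take $g(x+h)=\prod_i\chi(h_i/r_i)$. For $\rho\ge0$ we have
$$\int|\chi'(u)|^qe^{-\rho u^2/2}du\le2^qe^{-\rho/8},\qquad\int\chi(u)^qe^{-\rho u^2/2}du\ge\tfrac12e^{-\rho/32}.$$
Together with the claim, this yields
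$$\frac{\mu|\nabla g|^q}{\mu g^q}\le C\sum_ir_i^{-q}e^{-\lambda_ir_i^2/16}\le C\left(\frac{\omega^q}{L^q}+1\right),$$
because for each $i$ either $r_i=L/\omega$ or $\lambda_ir_i^2=r_i^{-1/2}$. Also $\mu(x+K)\le Ce^{-V(x)}$. If MLS($H_q$) held, Proposition \ref{necessary} would give $V(x)\le C+CL^{-q}V(x)$ with $C$ independent of $L$. For large $L$ this contradicts $V(x)\to\infty$.

\medskip
\textit{Sufficiency, first step.} Fix $c\in(0,1]$ such that $\max(|\nabla V|,\sqrt{\nu_V})\ge cV^{1/q}$ outside a compact set. We show that
\begin{equation}\label{grad}
|\nabla V|=o(V^{1+1/q}).
\end{equation}
Let $\delta=c^2/16$ and $0<\epsilon\le c^2/8$. Choose $V_0\ge1$ such that the above lower bound and $\|D^3V\|\le\epsilon V^{3/q}$ both hold on $\{V\ge V_0\}$.

Let $V(x)\ge V_0+1$ and $\omega=V(x)^{1/q}$. We construct a path from $x$, of length at most $2/\omega$, along which $V$ decreases by $\delta$. We stop as soon as this decrease is achieved, so that $\omega/2\le V^{1/q}\le\omega$ throughout. First follow the curve of steepest descent as long as $|\nabla V|>c\omega/4$. Within length $1/\omega$ we have either finished or reached a point where $|\nabla V|\le c\omega/4$. At such a point $\nu_V\ge c^2\omega^2/4$. Continue in a straight line along a unit eigenvector $e$ of the lowest eigenvalue, oriented so that $\partial_eV\le0$. On this line, up to length $1/\omega$,
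$$\partial_e^2V\le-c^2\omega^2/4+\epsilon\omega^2\le-c^2\omega^2/8 .$$
Thus $V$ keeps decreasing, and it loses $\delta$ within this length.

By iteration, $x$ is joined to the compact set $\{V\le V_0+1\}$ by a path in $\{V_0\le V\le V(x)\}$ of length at most
$$\frac2\delta\int_0^{V(x)}s^{-1/q}ds\le\frac4\delta V(x)^{1-1/q}.$$
Integrating $D^3V$ along it, we find $\|D^2V(x)\|\le C_\epsilon+4\epsilon\delta^{-1}V(x)^{1+2/q}$. Since $\epsilon$ is arbitrary,
$$\Lambda(x):=\sup\{\|D^2V(y)\|:V(y)\le V(x)\}=o\big(V(x)^{1+2/q}\big).$$
On the ray from $x$ in the direction $-\nabla V(x)$, the function $V$ decreases for a length at least $|\nabla V(x)|/\Lambda(x)$, and it loses at least $|\nabla V(x)|^2/(2\Lambda(x))$. As $V\ge0$, we get $|\nabla V|^2\le2\Lambda V$, which proves (\ref{grad}).

\medskip
\textit{Sufficiency, second step.} Fix $L$ and let $U(h)=V(x+\ell(x)h)$ for $|h|\le L$. Let $P$ be the second order Taylor polynomial of $U$ at $0$. By (\ref{grad}), $U/V(x)\to1$ uniformly on this ball as $x\to\infty$. Hence $D^3U\to0$, and $U-P\to0$ in $C^2$. So for large $x$ we have $\max(|\nabla P|,\sqrt{\nu_P})\ge c/2$ on the ball. Note that $\nu_P$ is a constant.

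If $\nu_P\ge c^2/4$, there is a unit vector $e$ with $\partial_e^2U\le-c^2/16$ on the ball. Otherwise the image of the ball under the affine map $\nabla P$ is a convex set at distance at least $c/2$ from the origin. Then there is a unit vector $e$ with $\partial_eP\ge c/2$, and so $\partial_eU\ge c/4$, on the ball. In both cases Proposition \ref{hardy} gives (\ref{loc}) with $c_0=c/4$. Proposition \ref{local} completes the proof.
\end{proof}

\section{The exponents of periodic oscillations.}

In this section $1<p\le2$, $k>0$, $\phi\in C^\infty(\R^n)$ is $2\pi\Z^n$-periodic and $V$ is given by (\ref{model}). We write
$$\Q=\{q\ge2:\mu\text{ satisfies MLS}(H_q)\},\qquad\Sigma=\{y\in\R^n:k|\nabla\phi(y)|=p\}.$$
Since $\nabla\phi$ vanishes somewhere, $\Sigma$ is empty exactly when $k\max|\nabla\phi|<p$.

\begin{theorem}\label{gaps}
\begin{enumerate}
\item[(i)] If $\Sigma=\emptyset$, then $\Q=[p',\infty)$.
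\item[(ii)] If $\Sigma\ne\emptyset$ and $D^2\phi$ has a negative eigenvalue at every point of $\Sigma$, then $\Q=[2p',\infty)$.
\item[(iii)] If $D^2\phi\ge0$ at some point of $\Sigma$, then $\Q\subset[3p',\infty)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For the potentials (\ref{model}), MLS($H_q$) with some $q<2p'$ implies MLS($H_{p'}$), and MLS($H_q$) with some $q<3p'$ implies MLS($H_{2p'}$).
\end{corollary}

Case (i) is the regime covered by the method of \cite{H-Z} and \cite{P}. Our main result shows that for $n\ge2$ there is no other self-improvement.

\begin{theorem}\label{spectrum}
Fix $n$ and $p\in(1,2]$. As $\phi$ and $k$ vary, the sets $\Q$ which occur are exactly the following.
\begin{enumerate}
\item[(i)] For $n=1$: the empty set, and $[mp',\infty)$ with $m$ an odd positive integer.
\item[(ii)] For $n\ge2$: the empty set, $[p',\infty)$, $[2p',\infty)$, and both $[mp',\infty)$ and $(mp',\infty)$ for every real $m\ge3$.
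\end{enumerate}
For $n\ge2$ and rational $m\ge3$, the set $[mp',\infty)$ occurs with $\phi$ a trigonometric polynomial.
\end{theorem}

The last theorem of this section concerns the dependence on $k$ for a fixed $\phi$.

\begin{theorem}\label{amplitudes}
\begin{enumerate}
\item[(i)] Let $\phi=\sum_{i=1}^n\cos x_i$. Then $\Q$ equals $[p',\infty)$, $[3p',\infty)$ or $\emptyset$ according as $k$ is smaller than, equal to or larger than $p/\sqrt n$.
\item[(ii)] Let $n\ge2$ and $\phi=\prod_{i=1}^n\cos^2x_i$. Then $\Q=[p',\infty)$ for $k<p$, and $\Q=[2p',\infty)$ for all $k\ge p$.
\item[(iii)] Let $n\ge2$ and let $K\subset(0,\infty)$ be compact. There is a smooth periodic $\phi$ such that $\Q=\emptyset$ for $k\in K$ and $2p'\in\Q$ for all other $k>0$.
\end{enumerate}
\end{theorem}

The proofs use the tilted potentials
$$\psi_\theta(y)=W(y)+\theta\cdot y,\qquad W=\frac kp\,\phi,\quad|\theta|=1 .$$
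Their critical points make up $\Sigma=\{|\nabla W|=1\}$. For $\beta>0$ and a test function $g$ we put
$$R_r(g)=R_r(g;\beta,\theta)=\frac{\int|\nabla g|^re^{-\beta\psi_\theta}dy}{\int|g|^re^{-\beta\psi_\theta}dy}.$$
For $m\ge1$, we call a pair $(y^0,\theta^0)$ \textit{$m$-regular} if there are $c>0$ and neighbourhoods of $y^0$ and $\theta^0$ with the following property: $R_1(g)\ge c\beta^{1/m}$ for all $\beta\ge1/c$, all $g$ supported in the first neighbourhood and all $\theta$ in the second. The property weakens as $m$ grows. By Proposition \ref{hardy}, a pair is $1$-regular if $\nabla\psi_{\theta^0}(y^0)\ne0$, and $2$-regular if $\nu_W(y^0)>0$.

\begin{proposition}\label{transfer}
\begin{enumerate}
\item[(i)] If every pair is $m$-regular, then $mp'\in\Q$.
\item[(ii)] If $q\in\Q$ and $B$ is a bounded set, there is $c>0$ such that $R_q(g)\ge c\beta^{p'}$ for all $\beta\ge1/c$, all $\theta$ and all test functions $g\ge0$ supported in $B$.
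\item[(iii)] If, for some $\theta$, the minimum of $\psi_\theta$ on some closed ball is smaller than its minimum on the boundary, then $\Q=\emptyset$.
\end{enumerate}
\end{proposition}

\begin{proof}
To a point $x\neq0$ we associate
\begin{equation}\label{beta}
\beta=p|x|^{p-1},\qquad\theta=x/|x|,
\end{equation}
so that $V(x)\asymp\beta^{p'}$ for large $x$. Since $p\le2$, for bounded $h$ we have
$$V(x+h)=|x|^p+\beta\,\theta\cdot h+\beta W(x+h)+O(1).$$
Thus the oscillation of $V-\beta\psi_\theta$ on a ball of fixed radius around $x$ stays bounded as $x\to\infty$. Note also that $R_r(g)$ does not change when $g$ is translated by a period.

(i) By periodicity and compactness there are $\rho,c>0$ such that $R_1(g)\ge c\beta^{1/m}$ for large $\beta$, all $\theta$ and all $g$ supported in any ball of radius $\rho$. For $q=mp'$ we have $\beta^{1/m}\asymp V(x)^{1/q}$, so (\ref{loc}) holds. As $|\nabla V|=o(V)$, Proposition \ref{local} applies.

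(ii) Given $\beta$ and $\theta$, define $x$ by (\ref{beta}). Translate $g$ by a period so that its support lies within a bounded distance of $x$. The support then has measure at most $\exp(-c\beta^{p'})$, and Proposition \ref{necessary} gives the claim.

(iii) Take $g$ supported in the ball and equal to $1$ except in a thin shell at its boundary. Then $R_q(g)\to0$ as $\beta\to\infty$, and (ii) excludes every $q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gaps}]
With the notation (\ref{beta}), at the point $x$ we have
$$\nabla V=\beta(\theta+\nabla W)+O(1),\qquad D^2V=\beta D^2W+O(1),\qquad D^3V=O(\beta).$$
Hence Theorem \ref{criterion} applies to every $q\in[2,3p')$. Such a $q$ belongs to $\Q$ if and only if $\Gamma:=|\nabla V|+\sqrt{\nu_V}\ge c\beta^{p'/q}$ for large $x$.

In case (i) we have $\Gamma\asymp\beta$, which gives the result. Now let $y\in\Sigma$. Choose $x_j\in y+2\pi\Z^n$ within a bounded distance of $-j\nabla W(y)$. At $x_j$ we have $\theta+\nabla W=O(1/j)$ and $\beta=O(j)$. So $\nabla V(x_j)=O(1)$, and
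$$\Gamma(x_j)\le\sqrt{\beta\,\nu_W(y)}+C .$$
This excludes all $q<2p'$, and all $q<3p'$ if $\nu_W(y)=0$. Finally, in case (ii) the continuous function $|\theta+\nabla W(y)|+\nu_W(y)$ of $(y,\theta)$ has a positive minimum. So $\Gamma\ge c\sqrt\beta$ for large $x$, and $2p'\in\Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{amplitudes}]
(i) Here $\max|\nabla\phi|=\sqrt n$, which settles $k<p/\sqrt n$. Let $\theta^0=n^{-1/2}(1,\dots,1)$. For $k>p/\sqrt n$ the function $\psi_{\theta^0}$ has a strict local minimum, so $\Q=\emptyset$. For $k=p/\sqrt n$ the Hessian of $\phi$ vanishes on $\Sigma$, so $\Q\subset[3p',\infty)$. Up to periods and reflections, the only pair with vanishing gradient is $((\frac\pi2,\dots,\frac\pi2),\theta^0)$. Every unit vector $\theta$ near $\theta^0$ has a coordinate $\theta_i\ge n^{-1/2}$. Near our point we then have
$$\partial_i\psi_\theta\ge n^{-1/2}(1-\sin y_i)\ge c(y_i-\pi/2)^2 .$$
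By Proposition \ref{hardy}(c) the pair is $3$-regular, so $3p'\in\Q$.

(ii) Where $\phi>0$ we have
$$|\nabla\phi|^2=4\phi^2\sum_i\tan^2x_i\le4\phi^2\Big(\prod_i(1+\tan^2x_i)-1\Big)=4\phi(1-\phi)\le1,$$
with equality at $(\frac\pi4,0,\dots,0)$. If $\nabla\phi\neq0$, then $\phi>0$, and $\partial_e^2\phi=\phi\,\partial_e^2\log\phi<0$ for any unit vector $e\perp\nabla\phi$. Theorem \ref{gaps} gives the result.

(iii) Since $\phi$ may be multiplied by a constant, we can assume $K\subset(p,\infty)$. Write $x=(y,t,z)\in\R\times\R\times\R^{n-2}$, and let $Y=\{y\in(\frac\pi4,\frac\pi2):p/\sin2y\in K\}$. Take a smooth periodic $\zeta$ with values in $[0,1]$ which, on $[-\pi,\pi]$, vanishes exactly on $Y$ and equals $1$ outside $(\frac\pi4,\frac\pi2)$.

Take also a smooth even periodic $b$ which vanishes to infinite order at $0$, has $b''>0$ on $(0,\frac12]$, and equals $\sin^2t$ on $[\frac12,\pi]$. To obtain $b''$, flatten $2\cos2t$ in a very small neighbourhood of $0$. Then restore its first two moments on $[0,\frac12]$ by a small perturbation supported in $(\frac14,\frac12)$. We set
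$$\phi=\cos^2y\,\big(1-\zeta(y)\sin^2t-(1-\zeta(y))b(t)\big).$$
Modulo periods, $\phi$ agrees with $\cos^2y\cos^2t$ outside the rectangle $(\frac\pi4,\frac\pi2)\times(-\frac12,\frac12)$. There, as in (ii), $\nu_\phi>0$ wherever $\nabla\phi\ne0$. Inside the rectangle $\partial_t^2\phi<0$, except on $Y\times\{0\}$, where $|\nabla\phi|=\sin2y$. By Theorem \ref{gaps}, $2p'\in\Q$ if $k\notin K$.

If $k\in K$, take $y_0\in Y$ with $k\sin2y_0=p$, and $\theta=e_1$. Since $\zeta(y)\le C(y-y_0)^2$, near $x^0=(y_0,0,0)$ we have
$$\psi_\theta(x)-\psi_\theta(x^0)=(c_1+o(1))(y-y_0)^2+O(b(t)),\qquad c_1=-\frac kp\cos2y_0>0 .$$
Let $r=\beta^{-\epsilon}$ with $0<\epsilon<\frac12$. Then $\beta b(t)$ is bounded for $|t|\le r$. So the integrals of $e^{-\beta(\psi_\theta-\psi_\theta(x^0))}$ over the balls of radii $r$ and $r/2$ around $x^0$ are both of order $r^{n-1}\beta^{-1/2}$. For $g=\chi(|x-x^0|/r)$ this gives $R_q(g)\le C\beta^{\epsilon q}$. As $\epsilon$ is arbitrary, Proposition \ref{transfer}(ii) shows that $\Q=\emptyset$.
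\end{proof}

\begin{proof}[Proof of Theorem \ref{spectrum}(i)]
If $\max|W'|<1$, then $\Q=[p',\infty)$. If $\max|W'|>1$, after a reflection we have $W'(y_0)<-1$ for some $y_0$. Proposition \ref{transfer}(iii) for $\psi_1$ on $[y_0,y_0+2\pi]$ then gives $\Q=\emptyset$.

Let $\max|W'|=1$ and $y_0\in\Sigma$, say $W'(y_0)=-1$. The function $\psi_1'=1+W'\ge0$ vanishes at $y_0$ to an even order $l-1$, or to infinite order. In the first case $(y_0,1)$ is $l$-regular by Proposition \ref{hardy}(c). Moreover $g=\chi(\beta^{1/l}(y-y_0))$ has $R_q(g)\le C\beta^{q/l}$, so $\Q\subset[lp',\infty)$. In the second case this last bound holds for every $l$, and $\Q=\emptyset$. If all the orders are finite, then $\Sigma$ is finite modulo $2\pi$, and $\Q=[mp',\infty)$ with $m$ the largest $l$.

Every odd $m\ge3$ occurs. Indeed, choose $W'$ periodic with mean zero, equal to $-1+y^{m-1}$ near $0$, and with $|W'|<1$ outside $2\pi\Z$.
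\end{proof}

\begin{proof}[Proof of Theorem \ref{spectrum}(ii)]
Since $\Q$ is a half-line or empty, Theorem \ref{gaps} shows that only the listed sets can occur. The first three do occur, by Theorem \ref{amplitudes}. For the others we modulate the amplitude of a sine, so that an inflection point opens into a shallow valley. The exponent will be set by the ratio between the depth of the valley and the concavity of its floor.

\medskip
\textit{The construction.} Fix $m\ge3$ and put $\kappa=3/m\in(0,1]$ and $\gamma=\frac32-\kappa$. We take smooth even $2\pi$-periodic functions $a,b$ such that
\begin{equation}\label{global}
|1+a|\le\tfrac12\ \text{ on }[1,\pi],\qquad|b'|\le\tfrac12\ \text{ on }\R,\qquad b''>0\ \text{ on }(0,1],
\end{equation}
and which near $t=0$ have one of the following forms:
\begin{enumerate}
\item[(A)] $a=e^{-1/t^2}$ and $b''=a^\gamma$;
\item[(B)] $a=e^{-1/t^2}$ and $b''=t^6a^\gamma$;
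\item[(C)] for rational $m$ only, $a\sim c_1t^{2i}$ and $b''\sim c_2t^{2j}$, where $c_1,c_2>0$ and $i,j$ are positive integers with $j=\gamma i$ and $i\kappa\ge10$.
\end{enumerate}
In case (C) we can use trigonometric polynomials. Take $b'=\frac12\sin^{2j+1}t$ and $a=\sigma^iP(\sigma)$, where $\sigma=\sin^2(t/2)$. Here $P$ is a polynomial with $P(0)>0$ and $|P(\sigma)+\sigma^{-i}|\le\frac12$ on $[\sin^2\frac12,1]$, which exists by the Weierstrass theorem.

In all three cases, for small $t>0$, the functions $a$ and $b''$ are positive and increasing, and
\begin{equation}\label{ab1}
\begin{gathered}
a'\le Ct^{-3}a,\qquad0\le a''\le Ct^{-6}a,\qquad b'''\le Ct^{-3}b'',\\
ct^6a^\gamma\le b''\le Ca^\gamma,\qquad a^\kappa\le Ct^{20}.
\end{gathered}
\end{equation}
Since $\gamma\ge\frac12$, $\kappa\le1$ and $0\le b'\le tb''$, it follows that
\begin{equation}\label{ab2}
|a'|+|b'|\le Ct\sqrt a,\qquad a^{3/2}\le Ct^{14}b'',\qquad a''\sqrt a\le Ct^8b''.
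\end{equation}
With $x=(y,t,z)\in\R\times\R\times\R^{n-2}$ and a large integer $N\ge2$, we set $k=p$ and
$$\phi(x)=W(x)=-\frac{1+a(t)}N\sin Ny-b(t).$$
We will show that $\Q=[mp',\infty)$ in cases (A) and (C), and $\Q=(mp',\infty)$ in case (B).

\medskip
\textit{Step 1: reduction to one pair.} We claim that, for $N$ large,
$$\partial_t^2\phi=-\frac{a''}N\sin Ny-b''<0$$
at all points of $\Sigma$ with $0<|t|\le\pi$. For small $|t|$, the equation $|\nabla\phi|=1$ and (\ref{ab2}) give
$$\sin^2Ny\le(1+a)^2\sin^2Ny=(1+a)^2-1+(\partial_t\phi)^2\le Ca,$$
with $C$ independent of $N$. By (\ref{ab2}) the claim holds for $0<|t|\le t_0$, with $t_0$ independent of $N$. By (\ref{global}), for $N$ large it also holds for $t_0\le|t|\le1$, while $|\nabla\phi|<1$ for $1\le|t|\le\pi$. We fix such an $N$.

The points of $\Sigma$ with $t=0$ are those where $\sin Ny=0$. The function $\phi$ is invariant under $y\mapsto y+2\pi/N$, under $y\mapsto\pi/N-y$ and under translations in $z$. Thus, up to symmetries, every pair other than $(0,e_1)$ is $2$-regular.

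\medskip
\textit{Step 2: the lower bound at $(0,e_1)$.} Write $\theta=(\theta_1,\eta)$ with $\theta_1>0$, so that $\theta_1\ge1-|\eta|^2$. We work in a small fixed neighbourhood of the origin, in which $|Ny|\le1$, and we write $\|g\|=\int|g|e^{-\beta\psi_\theta}dx$. For large $\beta$, define $\omega$, $\tau>0$ and $\Omega$ by
$$\omega=\beta^{1/3},\qquad a(\tau)=\omega^{-2},\qquad\Omega^2=\beta b''(\tau)=b''(\tau)\,a(\tau)^{-3/2},$$
with $\tau\to0$ as $\beta\to\infty$. By (\ref{ab1}) and (\ref{ab2}),
\begin{equation}\label{Omega}
c\tau^{-7}\le\Omega\le C\omega .
\end{equation}
We prove that
\begin{equation}\label{goal}
\Omega\|g\|\le C\|\nabla g\| .
\end{equation}

Suppose first that $g$ is supported in $\{|t|\le\tau+\tau^3\}$. There $a\le C\omega^{-2}$ by (\ref{ab1}), and so $|\partial_t\phi|\le1/\omega$ by (\ref{ab2}). If $|\eta|\ge2/\omega$, the derivative of $\beta\psi_\theta$ in the direction $(0,\eta/|\eta|)$ is at least $\omega^2\ge\omega$. If $|\eta|<2/\omega$, then
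$$\beta\partial_y\psi_\theta=\beta\big[(1+a)(1-\cos Ny)-a-(1-\theta_1)\big]\ge\omega^3y^2-C\omega .$$
By Proposition \ref{hardy}(a) or (c), we get $\omega\|g\|\le C\|\nabla g\|$, which implies (\ref{goal}).

Suppose next that $g$ is supported in $\{|t|\ge\tau\}$, and let $\Pi=\{y\ge-2/\omega\}$. On the part of the support lying in $\Pi$ we have $-N^{-1}\sin Ny\le2/\omega\le2\sqrt a$. So by (\ref{ab2}),
$$\beta\partial_t^2\psi_\theta\le\beta(2a''\sqrt a-b'')\le-\Omega^2/2 .$$
Proposition \ref{hardy}(b), on the lines in $\Pi$ parallel to the $t$-axis, gives $\Omega\|g1_\Pi\|\le C\|\nabla g\|$. Let $\xi(y)$ equal $1$ for $y\le-2/\omega$, vanish for $y\ge-1/\omega$, and be affine in between. On the support of $\xi g$,
$$\beta\partial_y^2\psi_\theta=\beta N(1+a)\sin Ny\le-\omega^2 .$$
Proposition \ref{hardy}(b) in the $y$ direction gives $\omega\|\xi g\|\le\|\nabla g\|+\omega\|g1_\Pi\|$. Since $\|g\|\le\|\xi g\|+\|g1_\Pi\|$, we again obtain (\ref{goal}).

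A general $g$ is split into two functions of these types by a cutoff in $t$ of slope $\tau^{-3}$. This gives $\Omega\|g\|\le C\|\nabla g\|+C\tau^{-3}\|g\|$. By (\ref{Omega}) the last term is absorbed for large $\beta$, and (\ref{goal}) is proved.

In cases (A) and (C) we have $\Omega\asymp\beta^{1/m}$, so $mp'\in\Q$ by Proposition \ref{transfer}(i). In case (B) we have $\Omega=\tau^3\beta^{1/m}$ with $\tau^{-2}=\frac23\log\beta$. The pair is then $m_1$-regular for every $m_1>m$, so $(mp',\infty)\subset\Q$.

\medskip
\textit{Step 3: a test function in the valley.} Let $s\to0^+$, and set
$$A=a(s),\quad T=\log^2A,\quad\beta=TA^{-3/2},\quad r=(\beta b''(s))^{-1/2},\quad\delta=\frac{\sqrt{2A}}N .$$
Take $\theta=(\theta_1,b'(s),0)$ with $\theta_1=\sqrt{1-b'(s)^2}$. We have $1\le T\le Cs^{-4}$. By (\ref{ab2}), $r\le Cs^7$ and $1-\theta_1=o(A)$.

Consider the region $0\le y\le2\delta$, $|t-s|\le r$. There (\ref{ab1}) gives $a(t)\asymp A$ and $b''(t)\asymp b''(s)$. Hence
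$$\beta\,|a(t)-A|\,y\le CTrs^{-3}\le C,\qquad\beta\,|b(t)-b(s)-b'(s)(t-s)|\le C .$$
So in this region $\beta\psi_\theta$ equals $\beta w(y)$, up to an additive constant and a bounded error, where $w(y)=\theta_1y-\frac{1+A}N\sin Ny$. By Taylor's formula, uniformly for $0\le u\le2$,
$$\beta w(\delta u)=\frac{\sqrt2}N\,T\left(\frac{u^3}3-u+o(1)\right).$$
On $[0,2]$ the function $u^3/3-u$ has its only minimum at $u=1$. Take
$$g(x)=\chi\left(\frac y\delta-1\right)\chi\left(\frac{|(t-s,z)|}r\right).$$
Then $\partial_yg$ vanishes for $|y/\delta-1|<\frac12$, and therefore
$$R_q(g)\le Cr^{-q}+C\delta^{-q}e^{-cT}.$$
The last term tends to $0$, because $T=\log^2A$. If $q\in\Q$, Proposition \ref{transfer}(ii) thus gives
$$\beta^{p'}\le C\big(\beta b''(s)\big)^{q/2}.$$
Now $\beta A^\gamma=T^{2\gamma/3}\beta^{2/m}\le T\beta^{2/m}$ and $T\le\log^2\beta$. Hence $q\ge mp'$ in all three cases. In case (B) we have $T=s^{-4}$, so $\beta b''(s)\le s^2\beta^{2/m}$, and $q=mp'$ is excluded as well.
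\end{proof}

\begin{Remark}
In the example of Theorem \ref{amplitudes}(i), with $k=p/\sqrt n$ and $q=3p'$, we have $\|D^3V\|=O(V^{3/q})$. Here MLS($H_q$) holds, while (\ref{crit}) fails. So in Theorem \ref{criterion} the symbol $o$ cannot in general be replaced by $O$.
\end{Remark}

\section{Conclusion.}

For the periodic oscillations (\ref{model}), the first two derivatives of $\phi$ decide the Modified Log-Sobolev inequality for all $q<3p'$, and they leave only two possible critical exponents in that range. The reason is that the periods approximate every direction within $O(1/|x|)$. Thus each critical point of a tilted potential reappears at infinity as a point where $\nabla V$ is bounded. With a slower recurrence the critical exponent can fall inside the gaps, as the following quasi-periodic example shows.

We write $\langle u\rangle$ for the distance from $u$ to $\Z$. Recall that $(\alpha_1,\dots,\alpha_d)$ is badly approximable if $\max_i\langle j\alpha_i\rangle\ge cj^{-1/d}$ for all integers $j\ge1$.

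\begin{theorem}
Let $n=1$, $1<p\le2$ and $d>3/(p-1)$. Let $\alpha_0=1$ and let $(\alpha_1,\dots,\alpha_d)$ be badly approximable. Then the measure with potential
$$V(x)=|x|^p-\frac{p|x|^{p-1}}{d+1}\sum_{i=0}^d\frac{\sin\alpha_ix}{\alpha_i}$$
satisfies MLS($H_q$) if and only if $q\ge p/(p-1-\frac2d)$. This number lies in $(p',3p')$.
\end{theorem}

\begin{proof}
Let $F(x)=\frac1{d+1}\sum_i(1-\cos\alpha_ix)$ and $\beta=p|x|^{p-1}$. Up to bounded errors, $|V'|$ equals $\beta F$ for large positive $x$ and $\beta(2-F)$ for large negative $x$, and $V''$ equals $\beta F'$.

If $j$ is the integer nearest to $x/2\pi$, then $\max_i\langle j\alpha_i\rangle\le C\sqrt{F(x)}$. So $F(x)\ge c|x|^{-2/d}$ for large $|x|$. As $2-F(x)\ge F(2x)/4$, we get $|V'(x)|\ge c|x|^{p-1-2/d}$ for large $x$ of either sign.

By Dirichlet's theorem, $F(2\pi j)\le Cj^{-2/d}$ for infinitely many $j\ge1$. For large such $j$, the minimum of $F$ on $[2\pi j-1,2\pi j+1]$ is attained at an interior point $x_j$. There $|V'(x_j)|\le Cx_j^{p-1-2/d}$ and $V''(x_j)=O(1)$. Hence (\ref{crit}) holds if and only if $p-1-\frac2d\ge\frac pq$. Since $V'''=O(\beta)$, Theorem \ref{criterion} applies to all $q\in[2,3p')$, and the result follows.
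\end{proof}

\end{document}
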